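\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{booktabs,array}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defi}[theo]{Definition}

\title{A short proof of existence for the Maximum Entropy Posterior\\ via Enlarged Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning on an event of probability zero requires more than a prior.
Tr\'esor and Lukashchuk supply a metric, and take as posterior the limit of Maximum Entropy updates whose mean squared distance to the event tends to zero.
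Their existence theorem for this limit rests on convex duality, exponential concentration, Laplace asymptotics and Nikodym's convergence theorem.
We give a short elementary proof built on one inequality: up to a Markov error term, a Maximum Entropy update gives a set no more mass than ordinary conditioning on small neighbourhoods of the event does.
The argument estimates neither the Lagrange multiplier nor the normalizing constant, and it proves the countable additivity of the limit directly.
It yields the full theorem under a weaker hypothesis, which involves no densities and does not restrict the codimension of the event.
The classical Bayes formulas follow from the same inequality.
\end{abstract}

\noindent\textbf{Keywords:} Borel--Kolmogorov paradox; Conditional probability; Layer-cake formula; Maximum Entropy Principle; Weak convergence.

\smallskip
\noindent\textbf{MSC2020:} 60A10 (primary); 60B10, 62F15, 94A17 (secondary).

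\section{Introduction}\label{sec:intro}

A prior $\nu$ is updated on an event $A$ of positive probability by the ratio
\begin{equation}\label{eq:ratio}
\nu(B\mid A)=\frac{\nu(B\cap A)}{\nu(A)}\,.
\end{equation}
For a null event one may enlarge $A$, apply \eqref{eq:ratio}, and let the enlargement shrink, but the result depends on how this is done.\footnote{What follows is a uniform variant of the Gaussian example of Proschan and Presnell \cite{PP}.}
Let $(X_1,X_2)$ be uniform on the unit square and $A=\{X_1=X_2\}$.
As $t\downarrow0$, conditioning on $\{|X_2-X_1|\le t\}$ makes $X_1$ uniform, while conditioning on $\{|X_2/X_1-1|\le t\}$ gives it the density $2x_1$.
This is an instance of the Borel--Kolmogorov paradox.

Tr\'esor and Lukashchuk \cite{TL} select an answer by means of a metric and the Maximum Entropy Principle (MaxEnt).
They minimize the relative entropy under a bound $\sigma^2$ on the mean squared distance to $A$, and let $\sigma\downarrow0$.
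Their main theorem \cite[Th.~9]{TL} gives a condition under which the limit exists, and a formula for it.
Its proof shows that the Lagrange multiplier diverges, and then computes the leading order of the numerator and of the denominator of the minimizer.

These computations can be avoided.
Near $A$, the density of the minimizer is a nonincreasing function of the distance to $A$, so the minimizer is there a mixture of the ratios \eqref{eq:ratio} for neighbourhoods of $A$.
Away from $A$ it has little mass, because it satisfies the constraint.
The weights of the mixture never need to be known.
From this observation we obtain:
\begin{enumerate}
\item An inequality between the MaxEnt update and conditioning on enlarged sets, valid for every $\sigma>0$ (Lemma~\ref{lem:comparison}).
\item A proof of the existence theorem of \cite{TL}, under a weaker hypothesis, that uses only basic integration theory, Gibbs' inequality and the Portmanteau theorem (Section~\ref{subsec:posterior}).
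\item Derivations in a few lines of the Bayes formulas for events of positive probability and for product spaces (Section~\ref{subsec:classical}).
\end{enumerate}

Section~\ref{sec:related} records where the ingredients come from, and Section~\ref{sec:discussion} compares the two proofs step by step.
The whole proof of the existence theorem is in Appendix~\ref{app:main}; it uses no result of \cite{TL}.

\section{Related Work and Background}\label{sec:related}

\subsection{Conditioning on Enlarged Sets}

Mosegaard and Tarantola \cite[Sec.~2.5]{MT} proposed to condition on $\{x: d(x,A)\le t\}$ and let $t\downarrow0$, and Bungert and Wacker \cite{BW} gave a geometric definition through Hausdorff measure.
For Lebesgue measure, rescaled limits of this type are the local Minkowski contents; Winter \cite{Winter} studies them, and also localizes neighbourhoods by the nearest-point map.
The statistical meaning of neighbourhood limits is still debated \cite{Saad,Yan}.
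We are concerned only with their existence.

A second line of work replaces the neighbourhood by a smooth penalty.
Hwang \cite{Hwang} identified low-temperature limits of Gibbs measures by Laplace's method, De Bortoli and Desolneux \cite{DD} obtained rates through the coarea formula, and Duan et al.\ \cite{Duan} used such relaxations for Bayesian constraints.
These works are set in Euclidean space.
For the metric-space criterion of \cite{TL}, we know of no proof other than the original one.

We pass between the two approaches by writing a decreasing kernel as an integral of indicators.
This layer-cake device is classical for radial approximate identities \cite[Ch.~III, \S2]{Stein}, and it underlies slice sampling \cite{Neal}.
Our contribution is to observe that, combined with the MaxEnt constraint, it replaces all the asymptotic analysis in the existence proof.

Weak convergence is denoted by $\Rightarrow$.
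The Portmanteau theorem \cite[Th.~2.1]{Bill} states that, for Borel probability measures on a metric space, $\mu_n\Rightarrow\mu$ is equivalent to $\limsup\mu_n(F)\le\mu(F)$ for all closed $F$, and also to $\liminf\mu_n(G)\ge\mu(G)$ for all open $G$.
It extends to a real parameter by taking sequences.

\subsection{Maximum Entropy Principle}

For probability measures $\mu$ and $\nu$, let $\KL{\mu}{\nu}=\int\ln(\mathrm{d}\mu/\mathrm{d}\nu)\dd\mu$ if $\mu\ll\nu$, and $\KL{\mu}{\nu}=+\infty$ otherwise.
Gibbs' inequality, a case of Jensen's, says that $\KL{\mu}{\nu}\ge0$, with equality only for $\mu=\nu$.
MaxEnt updates $\nu$ to the minimizer of $\KL{\cdot}{\nu}$ among the measures that satisfy given constraints.

Under moment constraints the minimizer is an exponential tilt of $\nu$.
In \cite{TL} this is deduced from the duality theory of Borwein and Lewis \cite{BL}.
We verify it by the usual change-of-measure identity, as in Csisz\'ar \cite{Csiszar}.
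Presman and Xu \cite{PX} had already interpreted a Euclidean distance-to-set penalty as an information projection of this kind.

\section{Bayes' Rule from Enlarged Sets}\label{sec:main}

\subsection{MaxEnt Posterior}\label{subsec:posterior}

Throughout, $(E,d)$ is a metric space, $\nu$ is a Borel probability measure on $E$, and $A\subset E$ is closed and nonempty.
Fix a truncation level $R>0$ and put
\[
A^t\coloneqq\{x\in E: d(x,A)\le t\},\qquad \rho(x)\coloneqq\min\{d(x,A),R\}.
\]
We assume that $\nu(A^t)>0$ for all $t>0$, so that $\nu(\cdot\mid A^t)$ is given by \eqref{eq:ratio}.
This includes the setting of \cite{TL}, where $E$ is standard Borel and $A\subset\operatorname{supp}(\nu)$.

\begin{defi}[MaxEnt Posterior, {\cite[Def.~5]{TL}}]\label{def:posterior}
For $\sigma>0$, the \emph{pre-posterior} $\mu_\sigma$ is the probability measure that solves
\begin{equation}\label{eq:problem}
\text{minimize }\ \KL{\mu}{\nu}\quad\text{subject to}\quad\int_E\rho^2\dd\mu\le\sigma^2 .
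\end{equation}
The \emph{MaxEnt posterior} is the weak limit of $\mu_\sigma$ as $\sigma\downarrow0$, if there is one.
\end{defi}

We first check that $\mu_\sigma$ is well defined, as in \cite[Th.~6]{TL}.
This takes only the minimization of a function of one real variable.

\begin{prop}[Pre-Posterior]\label{prop:gibbs}
For every $\sigma>0$, problem \eqref{eq:problem} has exactly one solution.
It is of the form $\mathrm{d}\mu_\sigma=Z^{-1}e^{-a\rho^2}\dd\nu$, with constants $a\ge0$ and $Z>0$ depending on $\sigma$.
\end{prop}

\begin{proof}Given in Appendix~\ref{app:gibbs}.\end{proof}

The central step is the next inequality, in which neither $a$ nor $Z$ appears.

\begin{lem}[Comparison with enlarged sets]\label{lem:comparison}
For all Borel $B\subset E$, $\sigma>0$ and $0<\eta\le R$,
\begin{equation}\label{eq:comparison}
\mu_\sigma(B)\ \le\ \sup_{0<t\le\eta}\nu(B\mid A^t)+\frac{\sigma^2}{\eta^2}\,.
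\end{equation}
Consequently, if $\nu(\cdot\mid A^t)\Rightarrow\mu^\star$ as $t\downarrow0$, then $\mu_\sigma\Rightarrow\mu^\star$ as $\sigma\downarrow0$, whatever the value of $R$.
\end{lem}

\begin{proof}Given in Appendix~\ref{app:comparison}.\end{proof}

The candidate posterior will be defined set by set, so we must know that it is a measure.
The fact required is Nikodym's convergence theorem for probability measures.
We include a proof by the classical gliding-hump method, for which we claim no novelty; see also \cite{Notes} for a direct proof.

\begin{lem}[Setwise limits]\label{lem:setwise}
Let $P_n$ be probability measures on a measurable space such that $q(C)=\lim_nP_n(C)$ exists for every measurable $C$.
Then $q$ is a probability measure.
\end{lem}

\begin{proof}Given in Appendix~\ref{app:setwise}.\end{proof}

We can now state the existence theorem, of which part (ii) is \cite[Th.~9]{TL}.
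A measure on $A$ is identified with its extension by zero to $E$.

\begin{theo}[Existence criterion]\label{theo:existence}
Let $\eta_0>0$ and let $\pi:A^{\eta_0}\to A$ be Borel, with $d(x,\pi(x))=d(x,A)$.
Write $C^t\coloneqq A^t\cap\pi^{-1}(C)$ for Borel $C\subset A$ and $0\le t\le\eta_0$.
\begin{enumerate}
\item[(i)] Suppose that the limit
\begin{equation}\label{eq:q}
q(C)\coloneqq\lim_{t\downarrow0}\frac{\nu(C^t)}{\nu(A^t)}
\end{equation}
exists for every Borel $C\subset A$.
Then $q$ is a probability measure and, for every $R>0$, the MaxEnt posterior exists and equals $q$.
\item[(ii)] Suppose that $\nu(A)=0$, that every function $t\mapsto\nu(C^t)$ is absolutely continuous on $[0,\eta_0]$ with a density $f_C$ continuous at $0$, and that $f_A(0)>0$.
Then, for every $R>0$, the MaxEnt posterior exists and gives each Borel $C\subset A$ the mass $f_C(0)/f_A(0)$.
\end{enumerate}
\end{theo}

\begin{proof}Given in Appendix~\ref{app:existence}.\end{proof}

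\begin{rem}[Higher codimension]
The hypothesis of (ii) forces $\nu(A^t)\sim f_A(0)\,t$, whereas (i) prescribes no rate.
For example, let $X$ be standard Gaussian in $\mathbb{R}^3$, let $A=\{x_1=x_2=x_3\}$, and let $\pi$ be the orthogonal projection.
Then $\nu(A^t)=1-e^{-t^2/2}$, so $f_A(0)=0$ and (ii) does not apply.
But $\pi(X)$ is independent of $d(X,A)$, so the ratio in \eqref{eq:q} is constant, and by (i) the posterior is the law of $\pi(X)$.
\end{rem}

\subsection{Recovering classical formulas}\label{subsec:classical}

The two Bayes formulas \cite[Ths.~10 and~12]{TL} were originally obtained by separate asymptotic arguments.
By Lemma~\ref{lem:comparison}, it is enough to check them on enlarged sets.

\begin{cor}[Positive probability]\label{cor:positive}
If $\nu(A)>0$, the MaxEnt posterior exists and is given by \eqref{eq:ratio}.
\end{cor}

\begin{proof}Given in Appendix~\ref{app:positive}.\end{proof}

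\begin{cor}[Product spaces]\label{cor:product}
Let $E=\mathcal{X}\times\mathcal{Y}$ be a product of separable metric spaces and $A=\mathcal{X}\times\{\hat y\}$.
Suppose that $d$ induces the product topology and that $d((x,y),A)=d_{\mathcal{Y}}(y,\hat y)$.
Let $\nu$ have a continuous density $p\ge0$ with respect to a product $M\otimes N$ of $\sigma$-finite Borel measures, and suppose that $\widetilde p(y)\coloneqq\int p(x,y)\dd M(x)$ is finite, positive and continuous at $\hat y$.
Then the MaxEnt posterior exists and equals
\begin{equation}\label{eq:product}
\frac{p(x,\hat y)}{\widetilde p(\hat y)}\dd M(x)\otimes\delta_{\hat y}\,.
\end{equation}
\end{cor}

\begin{proof}Given in Appendix~\ref{app:product}.\end{proof}

The identity $d((x,y),A)=d_{\mathcal{Y}}(y,\hat y)$ is the property of a product metric that is used in \cite[App.~B.7]{TL}.
It holds for every $\ell^r$ combination of the two metrics, and so in the Euclidean case.

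\section{Discussion}\label{sec:discussion}

Table~\ref{tab:comparison} sets the two proofs side by side.
The main saving comes from comparing the numerator with the denominator on each level set of the density, before integrating.
Their common order of magnitude is then irrelevant, which is also why the densities $f_C$ and the condition $f_A(0)>0$ can be dropped.

\begin{table}[!htbp]
\centering
\caption{The steps leading from Definition~\ref{def:posterior} to the existence criterion.}
\label{tab:comparison}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.25\linewidth}>{\raggedright\arraybackslash}p{0.36\linewidth}>{\raggedright\arraybackslash}p{0.32\linewidth}@{}}
\toprule
Step & Proof in \cite[App.~B]{TL} & Proof in Appendix~\ref{app:main}\\
\midrule
Form of the minimizer & Borwein--Lewis duality & a minimum in one variable\\
\addlinespace
Divergence of $a$ & case analysis on subsequences & not needed\\
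\addlinespace
Mass away from $A$ & exponential concentration lemma & Markov's inequality\\
\addlinespace
Mass near $A$ & Laplace asymptotics & layer-cake formula\\
\addlinespace
Countable additivity & Nikodym's theorem, cited & proved in one paragraph\\
\addlinespace
Weak convergence & Lipschitz test functions approximated by simple functions & one inclusion of sets\\
\bottomrule
\end{tabular}
\end{table}

The content of Lemma~\ref{lem:setwise} cannot be avoided, because the original criterion implies it.
By passing to a countable partition, it suffices to see this for laws $P_n$ on $\mathbb{N}$, and we may average them with a fixed law of full support.
Take $E=\mathbb{N}\times[0,1]\subset\mathbb{R}^2$, $A=\mathbb{N}\times\{0\}$ and $\nu(\mathrm{d}k,\mathrm{d}t)=P_{\lceil1/t\rceil}(\mathrm{d}k)\dd t$.
Then $f_A=1$ and $f_C(t)=P_{\lceil1/t\rceil}(C)$ extends continuously to $t=0$, so Theorem~\ref{theo:existence}(ii) asserts that $\lim_nP_n$ is a measure.

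Finally, Lemma~\ref{lem:comparison} links two constructions that are listed separately in \cite[Table~2]{TL}.
Whenever the limit of Mosegaard and Tarantola exists in the weak sense, it is the MaxEnt posterior.
We make no claim about the converse.

\appendix

\section{Existence of the MaxEnt Posterior}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:gibbs}}\label{app:gibbs}

\begin{proof}
Put $h=\sigma^2-\rho^2$, so that the constraint reads $\int h\dd\mu\ge0$.
Since $h$ is bounded, $\Phi(a)=\int e^{ah}\dd\nu$ is differentiable.
Since $h\ge3\sigma^2/4$ on $A^{\sigma/2}$, which has positive measure, $\Phi(a)\to\infty$ as $a\to\infty$.
Hence $\Phi$ attains its minimum over $[0,\infty)$ at some $a$, where $\Phi'(a)\ge0$ and $a\Phi'(a)=0$.
For the probability measure $\mathrm{d}\mu_\sigma\coloneqq\Phi(a)^{-1}e^{ah}\dd\nu$, which has the stated form, these two conditions say
\[
\int h\dd\mu_\sigma\ge0\qquad\text{and}\qquad a\int h\dd\mu_\sigma=0 .
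\]
In particular $\mu_\sigma$ is feasible.
As $\ln(\mathrm{d}\mu_\sigma/\mathrm{d}\nu)=ah-\ln\Phi(a)$ is bounded, every probability measure $\mu$ satisfies
\[
\KL{\mu}{\nu}=\KL{\mu}{\mu_\sigma}+a\int h\dd\mu-\ln\Phi(a),
\]
where both sides may be $+\infty$.
For feasible $\mu$, the first two terms on the right are nonnegative.
Both vanish at $\mu=\mu_\sigma$, and the first vanishes nowhere else.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comparison}}\label{app:comparison}

\begin{proof}
Let $c$ be the supremum in \eqref{eq:comparison} and let $w=e^{-a\rho^2}\mathbf{1}_{A^\eta}$.
On $A^\eta$ we have $\rho=d(\cdot,A)$.
So for $0<s<1$ the level set $\{w\ge s\}$ is $A^t$, where $t=\min\{\eta,\sqrt{\ln(1/s)/a}\}\in(0,\eta]$, read as $t=\eta$ if $a=0$.
By Tonelli's theorem,
\[
\mu_\sigma(B\cap A^\eta)=\frac1Z\int_0^1\nu\big(B\cap\{w\ge s\}\big)\dd s
\ \le\ \frac cZ\int_0^1\nu\big(\{w\ge s\}\big)\dd s=c\,\mu_\sigma(A^\eta)\le c .
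\]
Outside $A^\eta$ we have $\rho\ge\eta$, so the constraint in \eqref{eq:problem} gives $\mu_\sigma(E\setminus A^\eta)\le\sigma^2/\eta^2$.
Adding the two bounds proves \eqref{eq:comparison}.

Now suppose that $\nu(\cdot\mid A^t)\Rightarrow\mu^\star$, and let $F$ be closed.
Letting $\sigma\downarrow0$ and then $\eta\downarrow0$ in \eqref{eq:comparison} gives
\[
\limsup_{\sigma\downarrow0}\mu_\sigma(F)\le\limsup_{t\downarrow0}\nu(F\mid A^t)\le\mu^\star(F),
\]
so $\mu_\sigma\Rightarrow\mu^\star$ by the Portmanteau theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:setwise}}\label{app:setwise}

\begin{proof}
The limit $q$ is nonnegative and finitely additive with total mass one, so it suffices to show that $C_k\downarrow\emptyset$ implies $q(C_k)\downarrow0$.
Suppose instead that $q(C_k)\downarrow3\delta>0$, and discard initial terms so that $q(C_1)<4\delta$.
Set $k_1=1$.
Given $k_j$, choose $n_j\ge j$ with $P_{n_j}(C_{k_j})>2\delta$.
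Since $P_{n_j}(C_k)\to0$ as $k\to\infty$, we can then choose $k_{j+1}>k_j$ such that $D_j=C_{k_j}\setminus C_{k_{j+1}}$ has $P_{n_j}(D_j)>2\delta$.
The sets $U=\bigcup_{j\text{ odd}}D_j$ and $V=\bigcup_{j\text{ even}}D_j$ are disjoint subsets of $C_1$.
Taking the limit of $P_{n_j}(U)$ along odd $j$ gives $q(U)\ge2\delta$, and even $j$ likewise give $q(V)\ge2\delta$.
Thus $q(C_1)\ge4\delta$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:existence}}\label{app:existence}

\begin{proof}
(i) For each $t\in(0,\eta_0]$, the map $C\mapsto\nu(C^t)/\nu(A^t)$ is a probability measure on $A$, namely the image of $\nu(\cdot\mid A^t)$ under $\pi$.
By Lemma~\ref{lem:setwise}, applied along $t=\eta_0/n$, so is $q$.

Let $F\subset E$ be closed and nonempty, and put $C_\varepsilon=\{y\in A: d(y,F)\le\varepsilon\}$ for $0<\varepsilon\le\eta_0$.
As $\pi$ moves the points of $A^t$ by at most $t$, we have $F\cap A^t\subset(C_\varepsilon)^t$ for $t\le\varepsilon$.
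Hence
\[
\limsup_{t\downarrow0}\nu(F\mid A^t)\le q(C_\varepsilon)\xrightarrow[\varepsilon\downarrow0]{}q(F\cap A).
\]
By the Portmanteau theorem $\nu(\cdot\mid A^t)\Rightarrow q$, and Lemma~\ref{lem:comparison} gives $\mu_\sigma\Rightarrow q$ for every $R>0$.

(ii) Since $\nu(C^0)\le\nu(A)=0$, we have $\nu(C^t)=\int_0^tf_C(s)\dd s=t\,f_C(0)+o(t)$ for every Borel $C\subset A$, including $C=A$.
So (i) applies with $q(C)=f_C(0)/f_A(0)$.
\end{proof}

\section{Classical Formulas}\label{app:classical}

\subsection{Proof of Corollary~\ref{cor:positive}}\label{app:positive}

\begin{proof}
Since $A$ is closed, $A^t\downarrow A$ as $t\downarrow0$.
Thus $\nu(B\mid A^t)\to\nu(B\cap A)/\nu(A)$ for every Borel $B$, and Lemma~\ref{lem:comparison} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:product}}\label{app:product}

\begin{proof}
Let $\mu^\star$ be the measure \eqref{eq:product}, let $G\subset E$ be open, and put $g(y)=\int(\mathbf{1}_G\,p)(x,y)\dd M(x)$.
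The function $\mathbf{1}_G\,p$ is nonnegative and lower semicontinuous, so Fatou's lemma gives
\[
\liminf_{y\to\hat y}g(y)\ge g(\hat y)=\mu^\star(G)\,\widetilde p(\hat y).
\]
For any $c<\mu^\star(G)$, the hypothesis on $\widetilde p$ therefore gives $g\ge c\,\widetilde p$ in a neighbourhood of $\hat y$.
Integrating against $N$ over $\{y: d_{\mathcal{Y}}(y,\hat y)\le t\}$ yields $\nu(G\cap A^t)\ge c\,\nu(A^t)$ for all small $t$.
Hence $\liminf_{t\downarrow0}\nu(G\mid A^t)\ge\mu^\star(G)$.
By the Portmanteau theorem $\nu(\cdot\mid A^t)\Rightarrow\mu^\star$, and Lemma~\ref{lem:comparison} applies.
\end{proof}

\end{document}
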